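# The Price of Long Phases: A Second-Order Analysis of Finite-Armed Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal regret of a Gaussian linear bandit with finitely many arms is $c(\mathcal A,\theta)\log n$ to first order, and three batches of actions are known to attain it. We determine what such strategies lose in the next term. Consider strategies with $B+1$ batches and a polylogarithmic gap-dependent guarantee. For almost every action set with more arms than dimensions, their best remainder is of order $(\log n)^{2/(2^{B-1}+1)}$ times an explicit power of $\log\log n$. The exponents are $2/3, 2/5, 2/9,\dots$, against $1/2,1/4,1/8,\dots$ for unstructured bandits. The first of these lower bounds also covers the strategy of Lattimore and Szepesvári. To bring the remainder down to $O(\log\log n)$ takes $(1+o(1))\log_2\log\log n$ batches. The matching upper bounds hold at almost every parameter.

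## 1 INTRODUCTION

Let $\mathcal A$ be a set of $k$ vectors in the unit ball that spans $\mathbb R^d$, where $d\ge2$. In each of $n$ rounds a learner who knows $n$ picks $A_t\in\mathcal A$ and earns $\langle A_t,\theta\rangle+\eta_t$. The parameter $\theta$ is unknown and the $\eta_t$ are independent standard Gaussians. With $\Delta_x(\theta)=\max_{y\in\mathcal A}\langle y-x,\theta\rangle$, the regret is
$$R_\theta(n)=\mathbb E_\theta\sum_{t=1}^n\Delta_{A_t}(\theta).$$

Lattimore and Szepesvári (2017) showed that the best regret of a consistent policy is $(c(\mathcal A,\theta)+o(1))\log n$, where the constant solves an allocation problem of the type introduced by Graves and Lai (1997). Their strategy estimates the optimal allocation in a warm-up and then follows it unless the data contradict the estimate. They suggest that a better strategy should avoid long phases, and fully sequential ones were later given by Combes et al. (2017), Tirinzoni et al. (2020) and Kirschner et al. (2021).

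First-order theory cannot say whether the phases cost anything. Jin et al. (2021) attain the optimal constant in unstructured bandits with a constant expected number of batches. For linear bandits, Ren et al. (2024) prove that three batches in expectation are necessary and sufficient. The cost of each batch budget is understood in the minimax regime (Perchet et al., 2016; Gao et al., 2019), but those results do not resolve the leading instance-dependent constant.

We find the cost in the remainder $R_\theta(n)-c(\mathcal A,\theta)\log n$. Write $L=\log n$ and $\ell=\log\log n$. The optimal orders are as follows.

| Batches | 3 | 4 | 5 | $B+1$ |
|---|---|---|---|---|
| Unstructured, $k=d$ | $L^{1/2}$ | $L^{1/4}\ell^{1/4}$ | $L^{1/8}\ell^{3/8}$ | $\rho^0_B=\sqrt\ell\,(L/\ell)^{2^{1-B}}$ |
| Almost every $\mathcal A$ with $k>d$ | $L^{2/3}$ | $L^{2/5}\ell^{1/5}$ | $L^{2/9}\ell^{1/3}$ | $\rho_B=\sqrt\ell\,(L/\ell^{3/4})^{2/(2^{B-1}+1)}$ |

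The rows differ because in a linear bandit the arms worth exploring depend on $\theta$. A warm-up of length $m$ is chosen blindly, so it wastes order $m$ regret on some instance. It locates the optimal allocation to within $L/\sqrt m$ pulls, and each further batch roughly takes the square root of this error. Balancing the two losses gives the second row. In an unstructured bandit every arm must be explored anyway, and the warm-up is free.

## 2 NOTATION

A policy acts in *batches*. Before each batch it chooses a sequence of actions, of any length, using a private random seed and the rewards of earlier batches. The number of batches is $M\le n$, and batches after the $M$th are empty. Batch $b$ ends in round $t_b$, and $\mathcal F_b$ is generated by the seed and the first $b$ batches. The actions of batch $b$ are therefore $\mathcal F_{b-1}$-measurable. The total number of pulls of $x$ is $T_x$, and $\|v\|_G^2=v^\top Gv$.

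Let $\mathcal U$ be the set of parameters with a unique optimal arm $x^*$. For $\theta\in\mathcal U$ and an allocation $a\in[0,\infty)^{\mathcal A\setminus\{x^*\}}$, put $H(a)=\sum_xa_xxx^\top$ and
$$V(\theta)=\Big\{v\perp x^*:\max_{x\ne x^*}\frac{|\langle x,v\rangle|}{\Delta_x(\theta)}=1\Big\},\qquad I(a,\theta)=\min_{v\in V(\theta)}\tfrac12\|v\|^2_{H(a)}.$$
The set $V(\theta)$ is compact and non-empty. By homogeneity, $I(a,\theta)$ is the largest number such that
$$2I(a,\theta)\langle x,v\rangle^2\le\Delta_x(\theta)^2\|v\|_{H(a)}^2\quad\text{for all }x\ne x^*,\ v\perp x^*. \tag{1}$$
Sending the weight of the optimal arm to infinity in the program of Lattimore and Szepesvári gives
$$c(\theta)=c(\mathcal A,\theta)=\min\{\langle a,\Delta(\theta)\rangle:I(a,\theta)\ge1\}\in(0,\infty).$$

Let $\alpha(\theta)$ be the minimiser of least Euclidean norm. Call $\theta\in\mathcal U$ *regular* if $\alpha$ is twice continuously differentiable and has constant support near $\theta$. The map $\alpha$ is semialgebraic, so by $C^2$ cell decomposition (van den Dries, 1998) the regular parameters form an open set of full measure. They also form a cone, since $\alpha(s\theta)=\alpha(\theta)/s^2$ for $s>0$.

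Finally, with $\Delta_{\min}$ the smallest positive gap, define
$$E_n(\theta)=R_\theta(n)-c(\theta)L,\qquad W_n=\sup\{R_\vartheta(n):\|\vartheta\|\le L,\ \Delta_{\min}(\vartheta)\ge L^{-2}\}.$$
A policy may save regret on one instance by accepting more risk on instances with small gaps, and $W_n$ records that risk. Any regret bound polynomial in $\log n$, $\|\vartheta\|$ and $1/\Delta_{\min}$ gives $W_n\le L^{O(1)}$. For example, UCB has $W_n=O(L^3)$.

The letters $C$ and $\kappa$ denote positive constants that may change between lines and never depend on $n$.

## 3 LOWER BOUND

Call $\mathcal A$ *non-degenerate* if its convex hull has non-empty interior and no facet lies in a hyperplane through the origin.

**Theorem 1.** *Let $\theta\in\mathcal U$, $B\ge2$ and $p>0$. There are $\kappa>0$ and $n_0$ such that the following hold for all $n\ge n_0$ and all policies with $\mathbb P_\theta(M\le B+1)\ge p$.*

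*(a) For every action set, $\max\{\log W_n,E_n(\theta),E_n(2\theta)\}\ge\kappa\rho_B^0$.*

*(b) If $\mathcal A$ is non-degenerate, then*
$$\max\Big\{\log W_n,\ \sup_{\vartheta\in\Theta_n}E_n(\vartheta)\Big\}\ge\kappa\rho_B.$$
*Here $\Theta_n=\Theta_0\cup\{2\theta\}\cup\{s\theta:1\le s\le1+2/\ell\}$, and $\Theta_0$ is a finite set of regular parameters depending only on $\mathcal A$.*

With three batches, part (b) leaves two possibilities. Either the remainder is at least of order $\log^{2/3}n$, or the regret is at least $\exp(\kappa\log^{2/3}n)$ on an instance where UCB suffers $O(\log^3n)$. The next corollary, proved in Appendix A, concerns parameters that do not move with $n$.

**Corollary 2.** *Consider a policy with $W_n\le L^{O(1)}$.*

*(a) Suppose that $\mathcal A$ is non-degenerate and $\limsup_n\mathbb E_\theta M<B+2$ for all regular $\theta$. Then $\limsup_nE_n(\theta)/\rho_B>0$ for some regular $\theta$.*

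*(b) For any $\mathcal A$ and $\theta\in\mathcal U$, if $E_n(\theta)$ and $E_n(2\theta)$ are at most $\ell^{O(1)}$, then $\mathbb E_\theta M\ge(1-o(1))\log_2\log\log n$.*

**Example 3.** Almost every set of $k>d$ vectors is non-degenerate, as is every set whose convex hull has the origin in its interior. So is the set $\{(1,0),(0,1),(1-\varepsilon,2\varepsilon)\}$ used by Lattimore and Szepesvári to illustrate the failure of optimism.

**Example 4.** If $k=d$, the bandit is unstructured and $\alpha_x(\theta)=2/\Delta_x^2$. All of $\mathcal U$ is regular. The action set is degenerate, and we will see that part (a) is tight for it.

The closest result for bandits is the first-order, three-batch theorem of Ren et al. (2024). The closest technique comes from multistage testing (Lorden, 1983). In particular, Bartroff (2006, 2007) analysed the overshoot of a process with known drift that must cross a boundary in a given number of stages. The recursion $r\mapsto\sqrt{r\log r}$, the rates of the form $\rho_B^0$, and the idea of aiming short until the last stage all appear there. We add a reduction from regret to overshoot and the cost of learning the allocation, which changes the exponents.

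Jun and Zhang (2020) and Wagenmaker and Foster (2023) give lower bounds related to lower-order terms in structured bandits, without limits on adaptivity. A uniform guarantee like our bound on $W_n$ is also assumed in the second-order lower bound of Garivier et al. (2019).

## 4 PROOF OF THEOREM 1

We start with the dual of the allocation problem.

**Lemma 5.** *For $\vartheta\in\mathcal U$ there are finitely many $v_j\in V(\vartheta)$ and $\lambda_j>0$ with $\sum_j\lambda_j=c(\vartheta)$ and*
$$q(x):=\tfrac12\sum_j\lambda_j\langle x,v_j\rangle^2\le\Delta_x(\vartheta)\quad\text{for all }x\in\mathcal A.$$
*Moreover, each $v_j$ satisfies $\langle y,v_j\rangle=\Delta_y(\vartheta)$ for some $y\ne x^*$.*

*Proof.* Let $\mathcal Z$ be the convex hull of the vectors $(\langle x,v\rangle^2/(2\Delta_x))_{x\ne x^*}$ with $v\in V(\vartheta)$. It is compact. Normalising allocations to unit cost gives $1/c=\max_\pi\min_{z\in\mathcal Z}\langle\pi,z\rangle$, where $\pi$ ranges over probability vectors. By the minimax theorem, some $z\in\mathcal Z$ has all coordinates at most $1/c$. Write $z$ as a finite convex combination and multiply the weights by $c$. The last claim follows by changing the sign of $v_j$ if necessary. ∎

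We fix such a solution for each parameter. For $s\theta$ we use $(sv_j,\lambda_j/s)$, where $(v_j,\lambda_j)$ belongs to $\theta$. All constants below are then uniform in $s\in[1,2]$.

**Lemma 6.** *If $\mathcal A$ is non-degenerate, then for each $x\in\mathcal A$ there is a regular parameter at which $q(x)<\Delta_x$.*

*Proof.* Choose a facet that does not contain $x$. Its hyperplane misses the origin, so the arms $y_i$ on it span $\mathbb R^d$ and $x=\sum_i\gamma_iy_i$ for some $\gamma$. Since $\sqrt q$ is a seminorm, at every $\vartheta\in\mathcal U$ we have
$$\sqrt{q(x)}\le\sum_i|\gamma_i|\sqrt{\Delta_{y_i}(\vartheta)}.$$
Let $\vartheta$ tend to the outer unit normal of the facet through regular parameters. The right side tends to zero, while $\Delta_x(\vartheta)$ has a positive limit. ∎

Let $\Theta_0$ contain one such parameter for each arm. For part (a), take $\Theta_n=\{\theta,2\theta\}$. In both parts set
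$$w=\max\Big\{\ell,\ \log W_n,\ \sup_{\vartheta\in\Theta_n}E_n(\vartheta)\Big\},\qquad L'=L-3w.$$
Both claimed rates are $\omega(\ell)$ and $o(L^{3/4})$. It therefore suffices to bound $w$ from below, and we may assume that $w\le L^{3/4}$.

For $\vartheta\in\Theta_n$ and one of its dual vectors, let $v=(1+1/L)v_j$. The log-likelihood ratio of $\mathbb P_\vartheta$ to $\mathbb P_{\vartheta+v}$ on $\mathcal F_b$ is
$$Z_b=\sum_{t\le t_b}\Big(\tfrac12\langle A_t,v\rangle^2-\langle A_t,v\rangle\eta_t\Big),$$
where $\eta_t$ is the noise under $\vartheta$. Its final value is $Z_n$. The next lemma says that this value must be close to $L'$.

**Lemma 7.** *For large $n$, every $\vartheta\in\Theta_n$ and every $j$:*

*(i) If $F\in\mathcal F_b$ and $T_{x^*}\ge n/2$ on $F$, then $\mathbb P_\vartheta(F,\ Z_b\le L'-z)\le e^{-z}$.*

*(ii) $\mathbb E_\vartheta|Z_n-L'|\le Cw$, and $\mathbb E_\vartheta(Z_b-L')_+\le Cw$ for all $b$.*

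*(iii) In the setting of part (b), $\mathbb Et_1\le Cw$.*

*Proof.* The gaps at $\vartheta+(1+\varepsilon)v_j$ are piecewise linear in $\varepsilon$. For small $\varepsilon>0$, each is therefore zero or at least $\kappa\varepsilon$. The gap of $x^*$ is at least $\varepsilon\Delta_y(\vartheta)$, with $y$ as in Lemma 5. Taking $\varepsilon=1/L$ gives $R_{\vartheta+v}(n)\le W_n$ and
$$\mathbb P_{\vartheta+v}(T_{x^*}\ge n/2)\le CLW_n/n\le e^{-L'}.$$
A change of measure proves (i).

Next, $R_\vartheta(n)\le CL$ implies $\mathbb P_\vartheta(T_{x^*}<n/2)\le CL/n$. Also $\mathbb P_\vartheta(Z_n\le-z)\le e^{-z}$, so $\mathbb E_\vartheta(-Z_n)_+\le1$. Together with (i) for $b=n$, this gives
$$\mathbb E_\vartheta(L'-Z_n)_+\le1+CL^2/n+1\le3.$$
Write $Z^j$ for the process belonging to $v_j$. Then $\sum_j\lambda_j\mathbb E_\vartheta Z_n^j=(1+1/L)^2\sum_xq(x)\mathbb E_\vartheta T_x$, and hence
$$\sum_j\lambda_j\mathbb E_\vartheta(Z_n^j-L')_++\sum_x(\Delta_x-q(x))\mathbb E_\vartheta T_x\le\Big(1+\frac3L\Big)R_\vartheta(n)-c(\vartheta)(L'-3)\le Cw.$$
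Every term on the left is non-negative. This proves (ii), because $(Z_b-L')_+$ is a submartingale.

At the parameter that Lemma 6 assigns to $x$, the display also gives $\mathbb E_\vartheta T_x\le Cw$. The law of the first batch's actions does not depend on the parameter, so summing over $x$ proves (iii). ∎

*Proof of Theorem 1.* We work under $\mathbb P_\theta$ with $v=(1+1/L)v_1$. Let $\sigma_b^2$ be the sum of $\langle A_t,v\rangle^2$ over batch $b$. It is $\mathcal F_{b-1}$-measurable, and
$$Z_b=Z_{b-1}+\sigma_b^2/2+\sigma_b\xi_b. \tag{2}$$
Given $\mathcal F_{b-1}$, the variable $\xi_b$ is standard Gaussian if $\sigma_b>0$. We set it to zero otherwise.

**Step 1: working backwards from the last decision.** In this step the constants do not depend on $B$, and we allow any $2\le B\le\ell$.

The event $F=\{M\le B+1,\ T_{x^*}\ge n/2\}$ belongs to $\mathcal F_B$, because batch $B+1$ is chosen before its rewards are seen. Its probability is at least $p-o(1)$. Let $Q$ be a large constant multiple of $B/p$, and define $D_B=Qw$ and $D_{b-1}=3Q^2D_b^2$. Remove from $F$ the following events, for all $b\le B$:

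1. $|Z_B-L'|>D_B$.
2. $|\xi_b|>Q$.
3. $|Z_b-L'|\le D_b$ and $\sigma_b>QD_b$.
4. $\mathbb E_\theta[(Z_b-L')_+\mid\mathcal F_{b-1}]>Qw$.
5. $\sigma_1^2>L$, and in part (b) also $\sigma_1^2>Qw$.

Each event in items 1–4 removes probability at most $C/Q$. For item 1 use Lemma 7(i) and (ii). For item 3 use that the conditional density of $Z_b$ is at most $1/(\sqrt{2\pi}\sigma_b)$. For items 2 and 4 use Markov's inequality.

For item 5, the process belonging to $2\theta$ has conditional mean $2\sigma_1^2$ after one batch. Jensen's inequality and Lemma 7(ii) give $\mathbb E(2\sigma_1^2-L')_+\le Cw$, so $\mathbb P(\sigma_1^2>L)=o(1)$. In part (b), Lemma 7(iii) gives $\mathbb P(\sigma_1^2>Qw)\le C/Q$.

The remaining event $F'$ thus has probability at least $p/2$. On $F'$, backward induction in (2) gives $|Z_b-L'|\le D_b$ and $\sigma_b\le QD_b$ for $1\le b\le B$. Also $Z_1\le L/2+Q\sqrt L$ there. Hence
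$$L/4\le|Z_1-L'|\le D_1\le(3Q^3w)^{2^{B-1}}. \tag{3}$$

**Step 2: the logarithmic factors.** From now on $B$ is fixed. Then $Q$ is a constant, and (3) gives $w\ge L^\kappa$.

Let $\Psi(z)=\mathbb E(\xi-z)_+$ for a standard Gaussian $\xi$. This function is decreasing, and $\Psi(z)\ge e^{-z^2}$ for large $z$. When $\sigma_b>0$, the conditional expectation in item 4 equals $\sigma_b\Psi((L'-Z_b)/\sigma_b+\xi_b)$. So on $F'$,
$$\sigma_b\Psi\big(|Z_b-L'|/\sigma_b+Q\big)\le Qw.$$
If $\sigma_b>w^{3/2}$, this value of $\Psi$ is at most $Qw^{-1/2}$, which forces $|Z_b-L'|/\sigma_b\ge\kappa\sqrt\ell$. Thus
$$\sigma_b\le\max\{w^{3/2},\ C|Z_b-L'|/\sqrt\ell\}. \tag{4}$$

Define $J_B=w$, and $J_b=\ell\,(w^2/\ell)^{2^{B-1-b}}$ for $1\le b<B$. Then $J_{B-1}=w^2$, and $J_{b-1}=J_b^2/\ell\ge\max\{J_b,w^3\}$ for $2\le b<B$. Use Step 1 for batch $B$, and (2) and (4) for the earlier batches. This gives, on $F'$,
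$$|Z_b-L'|+\sigma_b\le CJ_b\qquad(1\le b\le B). \tag{5}$$
By (3) we get $J_1\ge\kappa L$, which rearranges to $w\ge\kappa\rho_B^0$. This proves (a).

**Step 3: the second batch estimates the scale of $\theta$.** Assume that $\mathcal A$ is non-degenerate. The statistic $X=(\sigma_1^2+\sigma_2^2)/2$ is $\mathcal F_1$-measurable. By (5) and item 5, on $F'$ we have
$$X=Z_2-\sigma_1\xi_1-\sigma_2\xi_2\ge L'-CJ_2.$$
Let $h=C_1J_2$ with $C_1$ a large constant. Then $\mathbb P_\theta(X\ge L'-h)\ge p/2$. We claim that
$$wJ_2^2\ge\kappa L^2\big(1+\log(J_2/w)\big). \tag{6}$$
If $h>L/\ell$, this follows from $w\ge L^\kappa$ and $\log J_2\le C\ell$.

Otherwise put $s=\sqrt{1+4h/L}\le1+2/\ell$, so that $s\theta\in\Theta_n$. Under $\mathbb P_{s\theta}$ and given $\mathcal F_1$, the process belonging to $s\theta$ has mean
$$s^2X-s\sum_{t\le t_1}\langle A_t,v\rangle\eta_t$$
after two batches. By Lemma 7(iii), the sum has expected absolute value at most $C\sqrt w$. Jensen's inequality and Lemma 7(ii) now give $\mathbb E_{s\theta}(s^2X-L')_+\le Cw$. Since $X\ge L'-h$ implies $s^2X-L'\ge h$,
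$$\mathbb P_{s\theta}(X\ge L'-h)\le Cw/h.$$

The relative entropy between $\mathbb P_\theta$ and $\mathbb P_{s\theta}$ on $\mathcal F_1$ is at most $\frac12(s-1)^2\|\theta\|^2\mathbb Et_1\le Cwh^2/L^2$. Data processing for the event $\{X\ge L'-h\}$ yields
$$\frac{Cwh^2}{L^2}\ge\frac p2\log\frac h{Cw}-\log2.$$
Here $C$ does not depend on $C_1$, so taking $C_1$ large proves (6).

For $B=2$, (6) reads $w^3\ge\kappa L^2$. For $B\ge3$ we have $J_2/w\ge w\ge L^\kappa$, so (6) gives $w\ell^2(w^2/\ell)^{2^{B-2}}\ge\kappa L^2\ell$. In both cases
$$(w/\sqrt\ell)^{2^{B-1}+1}\ge\kappa L^2\ell^{-3/2},$$
which is (b). ∎

## 5 OPTIMAL STRATEGY

The strategy keeps the warm-up, estimated allocation and recovery of Lattimore and Szepesvári, but solves the allocation problem again after each batch. Its intermediate batches aim below the required information level, and its last exploratory batch aims slightly above it.

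The inputs are $B\ge2$, a warm-up length $m$ and a margin $K\ge1$. Set
$$N=\lceil L^4\rceil,\qquad\beta=L+3d\ell,\qquad r_1=L^2/m,\qquad r_b=K\sqrt{\ell\,r_{b-1}}.$$
The targets are
$$\beta_b=\beta-r_b\quad(2\le b<B),\qquad\beta_B=\beta+r_B/\sqrt\ell,\qquad\beta_{B+1}=\beta+r_{B+1}.$$
Let $G_b=\sum_{t\le t_b}A_tA_t^\top$, and let $\hat\theta_b$ be the least squares estimate after batch $b$.

**Algorithm 1.**

1. *Warm-up.* Play each arm $m$ times. Let $\hat x$ be an optimal arm for $\hat\theta_1$, and set $a_1=0$.
2. For $b=2,\dots,B+1$:
   - If $\hat x$ is not the unique optimal arm for $\hat\theta_{b-1}$, go to step 3.
   - Let $a_b$ be the least-norm minimiser of $\langle a,\Delta(\hat\theta_{b-1})\rangle$ subject to $a\ge a_{b-1}$ and $I(a,\hat\theta_{b-1})\ge\beta_b$. If $\|a_b\|_1>N$, go to step 3.
   - In one batch, bring the number of pulls of $\hat x$ to $N$ and that of every other $x$ to $\max\{m,\lceil a_{b,x}\rceil\}$.
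   - *Test.* If $b\ge B$ and $\langle\hat x-x,\hat\theta_b\rangle>\sqrt{2\beta}\,\|\hat x-x\|_{G_b^{-1}}$ for all $x\ne\hat x$, play $\hat x$ in all remaining rounds and stop.
3. *Recovery.* Run successive elimination on fresh data, doubling the sample size in each batch.

By the standard analysis (see Auer and Ortner, 2010), recovery uses $O(L)$ batches and has regret $O(\sum_{x:\Delta_x>0}(\Delta_x+L/\Delta_x))$.

**Theorem 8.** *Let $\Theta\subset\mathcal U$ be compact. There is a constant $C$ such that the following hold for every $K\ge C$ and all sufficiently large $n$, uniformly over $\theta\in\Theta$.*

*(a) Fix $B$ and take $m=\lceil\rho_B\rceil$. Then $E_n(\theta)\le o(L)$. If $B=2$ or every point of $\Theta$ is regular, then $E_n(\theta)\le CK^2\rho_B$.*

*(b) If $k=d$, fix $B$ and take $m=\lceil L/K\rceil$. Then $E_n(\theta)\le CK^2\rho_B^0$.*

*(c) Take $m=\lceil K^3\ell\rceil$ and the largest $B$ with $r_{B-1}\ge2K^2\ell$. Then $B\le\log_2\ell+4$. If every point of $\Theta$ is regular, then $E_n(\theta)\le CK^3\ell$.*

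*In all three cases $\mathbb E_\theta M\le B+1+C/K$ and $W_n=O(L^5)$.*

To compare the two theorems, let $\mathcal A$ be non-degenerate and let $\Theta$ be a compact set of regular parameters containing $\Theta_0$ and a segment $[\theta,2\theta]$. Allow policies with $W_n\le L^6$ whose expected number of batches on $\Theta$ is at most a fixed number in $(B+1,B+2)$. The smallest possible value of $\sup_\Theta E_n$ is then of order exactly $\rho_B$. For $k=d$ the same holds with $\rho_B^0$, and $\Theta_0$ is not needed.

The algorithm depends on $\Theta$ only through $K$. Letting $K\to\infty$ slowly in (a) gives a single policy that is asymptotically optimal on all of $\mathcal U$, with at most $B+1+o(1)$ expected batches. At every regular parameter its remainder is at most $\rho_B$ times a factor that grows as slowly as we please.

## 6 PROOF OF THEOREM 8

Constants here depend only on $\mathcal A$ and $\Theta$. For large $n$, all three parameter choices satisfy
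$$K^3\ell\le m\le L,\qquad r_{B-1}\ge2K^2\ell,\qquad r_{B-1}\le L/\ell\ \text{ if }B\ge3.$$
Each number $r_b/(K^2\ell)$ is the square root of the previous one. It follows that $B\le\log_2\ell+4$, that $r_b$ decreases and exceeds $K^2\ell$, and that $r_{b+1}\le r_b/2$ for $b\le B-2$. Also
$$\sum_{b=2}^Br_b\le3r_2\le3L/\sqrt K. \tag{7}$$
In particular, all targets lie in $[L/2,2L]$.

Choose $\delta_0>0$ so that the closed $\delta_0$-neighbourhood of $\Theta$ lies in $\mathcal U$, and in the regular set if $\Theta$ does. Fix $\theta\in\Theta$, and call a parameter *near* if it is within $\delta_0$ of $\theta$. Near parameters share the optimal arm $x^*$, and their other gaps lie in $[\kappa,C]$. By (1), any two of them satisfy
$$I(a,\vartheta')\ge(1-C\|\vartheta-\vartheta'\|)\,I(a,\vartheta). \tag{8}$$
Consequently $c$ is bounded and Lipschitz on the near parameters.

**Lemma 9.** *Let $\vartheta$ be near, $I(a,\vartheta)\ge L/2$, $\|a\|_1\le CL$ and $G\succeq Nx^*x^{*\top}+H(a)$. Then $\|G^{-1}\|\le C/L$, and for $x\ne x^*$,*
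$$\|x-x^*\|_{G^{-1}}\le\frac{\Delta_x(\vartheta)}{\sqrt{2I(a,\vartheta)}}+\frac C{L^2}.$$

*Proof.* Let $\|v\|_G\le1$, and let $v'$ be the projection of $v$ orthogonal to $x^*$. Then $|\langle x^*,v\rangle|\le L^{-2}$, so $\|v-v'\|\le CL^{-2}$ and $\|v'\|_{H(a)}\le1+CL^{-3/2}$. Applying (1) to $v'$ bounds $|\langle x-x^*,v\rangle|$ by the right side of the display. It follows that $|\langle x,v\rangle|\le C/\sqrt L$ for all arms. Since they span $\mathbb R^d$, the first claim also holds. ∎

**Concentration.** Let $S_b=\sum_{t\le t_b}A_t\eta_t$ and $n_b=t_b-t_{b-1}$. We use Theorem 1 of Abbasi-Yadkori et al. (2011): for fixed $\Gamma\succ0$, with probability at least $1-\delta$,
$$\|S_b\|^2_{(\Gamma+G_b)^{-1}}\le2\log\frac1\delta+\log\frac{\det(\Gamma+G_b)}{\det\Gamma}\quad\text{for all }b.$$
From here on $b$ refers only to exploratory batches, meaning those before the commitment or recovery. They satisfy $\Sigma\preceq G_b\preceq N\Sigma$, where $\Sigma=\sum_xxx^\top$. Taking $\Gamma=\Sigma/L$ gives
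$$\|\hat\theta_b-\theta\|_{G_b}^2\le(1+1/L)\big(2\log(1/\delta)+d\log(1+LN)\big). \tag{9}$$

For $\delta=1/n$ the right side is at most $2\beta$. Under any parameter, therefore, the algorithm commits to a sub-optimal arm with probability at most $1/n$. It explores for at most $kN$ rounds, so $W_n=O(L^5)$.

Let $\mathcal G$ be the event that, for all exploratory batches,
$$\|\hat\theta_b-\theta\|^2_{G_b}\le C\ell\qquad\text{and}\qquad\|S_b-S_{b-1}\|\le C\sqrt{\ell n_b}.$$
By (9) and Gaussian tails, $\mathbb P(\mathcal G^c)\le2L^{-10}$. Recovery uses fresh data, so $\mathcal G^c$ contributes $O(1)$ to the regret and $o(1)$ to $\mathbb EM$.

**The batches shrink.** Work on $\mathcal G$, with $K$ large. Since $\|\hat\theta_1-\theta\|\le C\sqrt{\ell/m}$, the first estimate is near and $\hat x=x^*$. Then $a_2=\beta_2\alpha(\hat\theta_1)$ satisfies $\|a_2\|_1\le C_0L$ for a constant $C_0$. By Lemma 9, for all $b\ge2$,
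$$\|G_b^{-1}\|\le C/L,\qquad\|\hat\theta_b-\theta\|\le C\sqrt{\ell/L}. \tag{10}$$

Let $\varepsilon_b=L\|\hat\theta_b-\hat\theta_{b-1}\|$. By (8),
$$I(a_b,\hat\theta_b)\ge\beta_b-C\varepsilon_b. \tag{11}$$
The identity $G_b(\hat\theta_b-\hat\theta_{b-1})=S_b-S_{b-1}-(G_b-G_{b-1})(\hat\theta_{b-1}-\theta)$ gives, for $b\ge3$,
$$\varepsilon_b\le C\big(\|S_b-S_{b-1}\|+n_b\sqrt{\ell/L}\big). \tag{12}$$

We show by induction that
$$\|a_b\|_1\le2C_0L,\qquad\varepsilon_b\le C\sqrt{\ell r_{b-1}}=Cr_b/K. \tag{13}$$
The case $b=2$ follows from the bounds on $\hat\theta_1$ and $\hat\theta_2$.

Given (13) up to some $b\le B$, (11) yields $I(a_b,\hat\theta_b)\ge\beta-2r_b\ge L/2$ for large $K$. Multiplying $a_b$ by $\max\{1,\beta_{b+1}/I(a_b,\hat\theta_b)\}$ makes it feasible for the next problem. Since $a_{b+1}\ge a_b$ costs no more than this multiple,
$$\|a_{b+1}-a_b\|_1\le C\big(\beta_{b+1}-I(a_b,\hat\theta_b)\big)_+\le Cr_b. \tag{14}$$
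Summing and using (7) gives the first part of (13) for $b+1$. Also $n_{b+1}\le\|a_{b+1}-a_b\|_1+k\le Cr_b$, so (12) gives the second part. The constants in (12) and (14) do not depend on the constant $C$ in (13), so they do not grow during the induction.

**The number of batches.** By (10) and (13), neither early exit to recovery occurs on $\mathcal G$. Lemma 9 shows that the test passes once $I(a_b,\hat\theta_b)\ge\beta+1$, because $\beta^{-1/2}-(\beta+1)^{-1/2}$ has order $L^{-3/2}$. By (11) and (13), it passes after batch $B+1$ at the latest. It passes after batch $B$ unless $1+C\varepsilon_B>K\sqrt{r_{B-1}}$.

We claim that
$$\mathbb E[\varepsilon_B\mathbf 1_{\mathcal G}]\le C\sqrt{r_{B-1}}. \tag{15}$$
For $B\ge3$, use (12). The size $n_B$ is $\mathcal F_{B-1}$-measurable and at most $Cr_{B-1}$ on $\mathcal G$. The conditional mean of $\|S_B-S_{B-1}\|$ is at most $\sqrt{n_B}$, and $r_{B-1}\le L/\ell$.

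For $B=2$, write $\hat\theta_2-\theta=G_2^{-1}S_1+G_2^{-1}(S_2-S_1)$. The first term has norm at most $C\|S_1\|/m$, and the second is conditionally centred with covariance at most $G_1^{-1}$. Both estimates thus have expected error at most $C/\sqrt m$, which gives (15).

Markov's inequality now proves $\mathbb EM\le B+1+C/K$. By (11), (14) and (15), batch $B+1$ contributes at most $C(r_{B+1}+\sqrt{r_{B-1}})$ to the regret on $\mathcal G$. Hence
$$R_\theta(n)\le\mathbb E[\langle a_B,\Delta(\theta)\rangle\mathbf 1_{\mathcal G}]+C\big(m'+\sqrt{r_{B-1}}+r_{B+1}\big), \tag{16}$$
where $m'=m$ in general. In case (b) we may take $m'=1$, since every coordinate of $a_2$ exceeds $m$ when $K$ is large.

**The cost of the allocation.** Our goal is the bound
$$E_n(\theta)\le C\big(m'+r_B/\sqrt\ell+r_{B+1}\big). \tag{17}$$
On $\mathcal G$, the Lipschitz continuity of $c$ and of the gaps gives
$$\langle a_2,\Delta(\theta)\rangle\le\beta_2c(\theta)+CL\|\hat\theta_1-\theta\|.$$
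The last term has expectation at most $C\sqrt{r_1}$, which proves (17) for $B=2$. For any $B$, combining this with (7), (14) and (16) gives $E_n(\theta)\le C(m+r_2)$. This is $o(L)$ in case (a).

Now let $B\ge3$ and let $\Theta$ be regular. On the near parameters, $\alpha$ has bounded first and second derivatives, constant support, and non-zero coordinates at least $\kappa$. For $2\le b<B$ we have $\beta_{b+1}-\beta_b\ge r_b/2$. So, for $x$ in the support and large $K$,
$$\beta_{b+1}\alpha_x(\hat\theta_b)-\beta_b\alpha_x(\hat\theta_{b-1})\ge\kappa r_b-C\varepsilon_b\ge0.$$
By induction, the unconstrained least-norm minimiser always dominates the previous allocation. Thus $a_b=\beta_b\alpha(\hat\theta_{b-1})$ for $2\le b\le B$.

Put $u=\hat\theta_{B-1}-\theta$. Taylor's theorem for $\vartheta\mapsto\langle\alpha(\vartheta),\Delta(\theta)\rangle$ and (10) give
$$\mathbb E[\langle a_B,\Delta(\theta)\rangle\mathbf 1_{\mathcal G}]\le\beta_Bc(\theta)+CL\,\|\mathbb E[u\mathbf 1_{\mathcal G}]\|+C\ell. \tag{18}$$

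To bound the bias, compare $G_{B-1}$ with the deterministic matrix $\bar G=Nx^*x^{*\top}+\beta H(\alpha(\theta))$. Lemma 9 gives $\|\bar G^{-1}\|\le C/L$. On $\mathcal G$ we have $L\|\hat\theta_{B-2}-\theta\|\le\varepsilon_{B-1}+C\sqrt{L\ell}$, so
$$\|G_{B-1}-\bar G\|\le C\big(m'+r_{B-1}+\sqrt{L\ell}\big).$$
Freeze $S_b$ if recovery starts. Then $\mathbb ES_{B-1}=0$ and $\mathbb E\|S_{B-1}\|^2\le kN$, so Cauchy–Schwarz on $\mathcal G^c$ gives $\|\mathbb E[S_{B-1}\mathbf 1_{\mathcal G}]\|\le1$. Since $\bar Gu=S_{B-1}-(G_{B-1}-\bar G)u$,
$$L\|\mathbb E[u\mathbf 1_{\mathcal G}]\|\le C+C\big(m'+r_{B-1}+\sqrt{L\ell}\big)\sqrt{\ell/L}\le C\big(m'+\sqrt{r_{B-1}}+\ell\big).$$
Together with (16) and (18), this proves (17).

It remains to substitute the values of $m$ into
$$r_B/\sqrt\ell=K^2\sqrt\ell\,\Big(\frac{L^2}{K^2\ell m}\Big)^{2^{1-B}}.$$
This is at most $K^2\rho_B$ in case (a) and at most $K^2\rho_B^0$ in case (b). In both cases $r_{B+1}$ is of smaller order. In case (c) we have $r_{B+1}\le r_B<2K^2\ell$. ∎

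## 7 SUB-OPTIMALITY OF A SINGLE PLAN

The strategy of Lattimore and Szepesvári is not strictly batched, because it inspects every reward and may enter recovery in any round. We show that this freedom does not help.

A *single-plan* policy plays one batch and then writes down a plan for all remaining rounds. After that it sees each reward immediately, and it may leave the plan at any time and continue arbitrarily.

**Theorem 10.** *Let $\mathcal A$ be non-degenerate and $\theta\in\mathcal U$. Suppose a single-plan policy completes its plan with probability at least $0.9$ under $s\theta$ for all $s\in[1,1+2/\ell]$. Then the conclusion of Theorem 1(b) holds with $\rho_2=L^{2/3}$.*

*Proof.* Define $w$ and $v$ as in Section 4, and assume $w\le L^{3/4}$. Lemma 7 applies if we treat every round after the warm-up as a batch.

Compute $\sigma_2$, $\xi_2$ and $X$ from the planned actions and the noise $(\eta_t)$, whether or not the plan is followed. Then $\sigma_2$ is $\mathcal F_1$-measurable, and $\xi_2$ is conditionally standard Gaussian when $\sigma_2>0$. If the plan is completed, the process belonging to $s\theta$ ends at $s^2X+s(\sigma_1\xi_1+\sigma_2\xi_2)$.

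By Lemma 7(ii), this quantity is within $Qw$ of $L'$ with probability at least $0.9-C/Q$. As in Step 1, we may also require $\sigma_2\le Q^2w$, $\sigma_1^2\le Qw$ and $|\xi_1|,|\xi_2|\le Q$, at a further loss of $C/Q$. For a large constant $Q$ this gives
$$\mathbb P_{s\theta}(|s^2X-L'|\le Cw)\ge0.8.$$
For $s=1$ and $s=1+C_2w/L$ with $C_2$ large, these are disjoint events in $\mathcal F_1$. The two laws on $\mathcal F_1$ are therefore at total variation distance at least $0.6$. Their relative entropy is at most $Cw^3/L^2$ by Lemma 7(iii). Pinsker's inequality gives $w\ge\kappa L^{2/3}$. ∎

So long as recovery is rare and $W_n$ is polylogarithmic, no choice of warm-up, allocation, anomaly test or recovery procedure improves on $\log^{2/3}n$. When $\theta$ is regular, Algorithm 1 with $B=3$ achieves $(\log n)^{2/5}(\log\log n)^{1/5}$ on the same parameters.

## 8 SUMMARY

We determined the order of the second term in the regret of batched strategies, both for unstructured bandits and for almost every action set with more arms than dimensions. The linear structure makes limited adaptivity strictly more expensive, because every arm is wasteful to explore on some instance.

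Several cases remain open. For degenerate action sets with $k>d$, which include those with a constant feature, our bounds only place the rate between $\rho_B^0$ and $\rho_B$. On the null set of non-regular parameters in $\mathcal U$, the sharp upper bound is proved only for three batches. We have also not identified the constant multiplying the second term.

## A PROOF OF COROLLARY 2

(a) Suppose that $\limsup_nE_n(\vartheta)/\rho_B\le0$ for every regular $\vartheta$. Fix a regular $\theta$ and let $f_n(s)=E_n(s\theta)/\rho_B$ for $s>0$. Each $f_n$ is continuous, because $c(s\theta)=c(\theta)/s$ and the law of the history is continuous in total variation.

For each $j\in\mathbb N$, the closed sets
$$\{s:f_n(s)\le1/j\text{ for all }n\ge i\},\qquad i\in\mathbb N,$$
cover $(0,\infty)$. By Baire's theorem the union of their interiors is open and dense, and some $s$ belongs to this union for every $j$. For the sets $\Theta_n$ built from $s\theta$, we then have $\limsup_n\sup_{\Theta_n}E_n/\rho_B\le0$.

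By Markov's inequality, $\mathbb P_{s\theta}(M\le B+1)$ is bounded away from zero for large $n$. Since $\log W_n\le O(\ell)=o(\rho_B)$, this contradicts Theorem 1(b).

(b) Here $w\le\ell^{O(1)}$ with $\Theta_n=\{\theta,2\theta\}$. Fix $\varepsilon\in(0,1)$ and let $B=\lfloor(1-\varepsilon)\log_2\ell\rfloor$. If $\mathbb P_\theta(M\le B+1)\ge p>0$ along a subsequence, taking logarithms in (3) gives $\ell-\log4=O(\ell^{1-\varepsilon}\log\ell)$, which is false. Hence $\mathbb P_\theta(M\le B+1)\to0$. Since $\varepsilon$ is arbitrary, the claim follows. ∎
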